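# A Simple Analysis of Greedy Algorithms for Clustering Uncertain Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the $k$-median and $k$-center problems in undirected graphs whose edges are present independently. Han et al. (PVLDB 2019) obtained approximation ratios $1-1/e-\epsilon$ and $(1-\epsilon)\mathrm{OPT}_k^c$ for these problems, where $\mathrm{OPT}_k^c$ is the $k$-center optimum. Their algorithms succeed with probability $1-\delta$ and know neither the connection probabilities nor the optimum. We give one short, self-contained proof of both guarantees. We keep their greedy procedures and replace their two sampling schemes by a single rule: double the sample until the greedy objective value, measured in raw connection counts, reaches a fixed threshold. One random variable then controls both the quality and the running time. The proof also removes one additive term from each expected time bound, and it implies their fixed-sample theorems with the stated constants.

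## 1. INTRODUCTION

In an uncertain graph each edge exists with a given probability, and two nodes are considered close if they are likely to be connected. Such graphs model, for example, unreliable communication links and noisy protein interactions. Ceccarello et al. [3] introduced two problems of grouping the nodes around $k$ centers. The $k$-median problem maximizes the average probability that a node is connected to its center, and the $k$-center problem maximizes the smallest such probability. Connection probabilities are #P-hard to compute, so algorithms estimate them from random samples of the graph. The main result of Han et al. [1], summarized in their Table 1, is a pair of sampling algorithms for these problems.

**Limitations of Prior Art.** The greedy procedures in [1] are classical. The difficulty is that the number of samples they need depends on the unknown optimum. Han et al. resolve this separately for each problem. Each time they need a fixed-sample theorem, a validation test on a second set of samples, a division of the failure probability among rounds, and a further argument bounding the expected number of samples.

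**Contributions.** We show that one argument, with no validation samples and no union bound over rounds, handles both problems. The notation is defined in Section 2.1.

**THEOREM 1.** *Let $G$ be a simple undirected uncertain graph with $n$ nodes and $m$ independent edges. Let $1\le k<n$ and $\epsilon,\delta\in(0,1)$. There are algorithms, given only $G,k,\epsilon,\delta$, with the following guarantees.*

*(a) The first returns a $k$-clustering $A$ such that $KM(A)\ge(1-1/e-\epsilon)\mathrm{OPT}_k^m$ with probability at least $1-\delta$. Its expected time is*
$$\mathcal O\Big(\frac{n^2}{\epsilon^2\,\mathrm{OPT}_k^m}\ln\frac n\delta\Big).$$

*(b) If $\mathrm{OPT}_k^c>0$, the second returns a $k$-clustering $B$ such that $KC(B)\ge(1-\epsilon)(\mathrm{OPT}_k^c)^2$ with probability at least $1-\delta$. Its expected time is*
$$\mathcal O\Big(\frac{kn+m}{\epsilon^2(\mathrm{OPT}_k^c)^2}\ln\frac n\delta\Big).$$

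The excluded cases are trivial. If $k=n$, there is only one clustering. Also, $\mathrm{OPT}_k^c=0$ exactly when $(V,E)$ has more than $k$ components. This can be tested in linear time, and every clustering is then optimal for $k$-center.

**Table 1: Expected running times for the same approximation ratios**

| | Han et al. [1] | This paper |
|---|---|---|
| $k$-median | $\mathcal O\big(\frac{n^2}{\epsilon^2\mathrm{OPT}_k^m}\ln\frac n\delta+kn^2\ln n\big)$ | $\mathcal O\big(\frac{n^2}{\epsilon^2\mathrm{OPT}_k^m}\ln\frac n\delta\big)$ |
| $k$-center | $\mathcal O\big(\frac{kn+m}{\epsilon^2(\mathrm{OPT}_k^c)^2}(\ln\frac n\delta+\ln\ln\frac1{\mathrm{OPT}_k^c})\big)$ | $\mathcal O\big(\frac{kn+m}{\epsilon^2(\mathrm{OPT}_k^c)^2}\ln\frac n\delta\big)$ |

The idea is to trap each connection count, as a function of the sample size, between two straight lines. The offset of the lines is a single random variable $Z$, shared by all pairs and all sample sizes. Bounds of this form are preserved by both averages and minima, so they hold for both objectives and for every clustering at once. The tail of $Z$ gives correctness, and the mean of $Z$ gives the running time.

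The tools are classical and are credited where they are used. We prove each of them, so the argument relies on no cited theorem.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E,p)$ with $p:E\to(0,1]$. A *random sample* of $G$ keeps each edge $e$ independently with probability $p(e)$. Let $P(u,v)$ be the probability that $u$ and $v$ are connected in a sample. Fix an infinite sequence of independent samples, and let $N_t(u,v)$ be the number of the first $t$ in which $u$ and $v$ are connected.

A *weight table* is a symmetric function $w:V\times V\to[0,h]$, for some $h$, with $w(v,v)=h$ for all $v$. Both $P$ and $N_t$ are weight tables, with $h=1$ and $h=t$ respectively. Inequalities between tables are entrywise.

A *$k$-clustering* partitions $V$ into $k$ clusters, each containing a designated center. We identify it with its set $A$ of $n$ *links* $(c,v)$, where $v\in V$ and $c$ is the center of the cluster of $v$. Define
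$$KM(w,A)=\frac1n\sum_{(c,v)\in A}w(c,v),\qquad KC(w,A)=\min_{(c,v)\in A}w(c,v).$$
The true objectives are $KM(A)=KM(P,A)$ and $KC(A)=KC(P,A)$. Their maxima are $\mathrm{OPT}_k^m\ge k/n$ and $\mathrm{OPT}_k^c$. For either objective $\Phi\in\{KM,KC\}$ and any $a,b\ge0$,
$$w\le aP+b\quad\Longrightarrow\quad\Phi(w,A)\le a\,\Phi(P,A)+b\ \text{ for every }A.\tag{1}$$

Given $w$, put $f_v(C)=\max_{c\in C}w(c,v)$ and $f_v(\emptyset)=0$. The clustering *induced* by a set $C$ of $k$ centers assigns each center to itself, and each other node $v$ to a center attaining $f_v(C)$. The link of every node $v$ then has weight $f_v(C)$. Ties are broken by any fixed rule.

Arithmetic operations and drawing an edge take unit time. We generate a sample and label its components in $\mathcal O(n+m)$ time. From these labels, any entry of $N_t$ can be computed in $\mathcal O(t)$ time. Throughout,
$$\alpha=1-1/e,\qquad L=\ln\frac{n(n-1)}{\delta}>\ln2 .$$

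### 2.2 Existing Solutions

For $k$-median, Han et al. first analyze the greedy procedure SearchKM on a sample whose size depends on $\mathrm{OPT}_k^m$ [1, Theorem 5]. Their algorithm SearchKM+ then follows the OPIM framework [14]. It maintains two sample sets and compares a lower confidence bound for its solution with an upper confidence bound for the optimum. The fixed-sample theorem covers the last permitted round.

For $k$-center, they first analyze the farthest-first procedure SearchKC in the same setting [1, Theorem 10]. Their algorithm SearchKC+ then tries the guesses $2^{-i}$ for $(\mathrm{OPT}_k^c)^2$. It validates the $i$th solution on fresh samples, with a failure budget proportional to $\delta/i^2$. Its correctness, sample count and time are [1, Theorems 11–13].

The published paper outlines these arguments and defers the details to a technical report, which we have not consulted. Our comparisons refer to the published algorithms and outlines. We retain SearchKM and SearchKC, and we replace the two outer algorithms instead of reanalyzing them.

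## 3. ONE SAMPLING RULE FOR BOTH PROBLEMS

### 3.1 Bounding All Counts at Once

The following lemma applies Lundberg's inequality from ruin theory, a special case of Ville's inequality [15], to each pair of nodes. We include the standard inductive proof of that inequality.

**LEMMA 1.** *Let $\eta\in(0,1)$ and $\lambda=-\ln(1-\eta)$, so that $\eta\le\lambda\le\eta/(1-\eta)$. There is a random variable $Z\ge0$ such that $\Pr[Z>z]\le n(n-1)e^{-z}$ for all $z\ge 0$, and*
$$\eta tP-Z\ \le\ \lambda N_t\ \le\ \frac{\eta}{1-\eta}\,tP+Z\qquad\text{for all }t\ge0.\tag{2}$$

PROOF. Fix distinct nodes $u,v$ and $\theta\in\{\lambda,-\lambda\}$. Put $x=(e^\theta-1)P(u,v)$ and
$$S_t=\theta N_t(u,v)-tx .$$
This is a random walk with $S_0=0$ and independent, identically distributed steps. It satisfies $\mathbb E\,e^{S_1}=(1+x)e^{-x}\le1$.

Let $\psi_j(z)=\Pr[\max_{0\le t\le j}S_t>z]$. We claim that $\psi_j(z)\le e^{-z}$ for every real $z$. This is clear if $z<0$ or $j=0$. Otherwise, conditioning on the first step and using induction on $j$ gives
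$$\psi_j(z)=\mathbb E\,\psi_{j-1}(z-S_1)\le\mathbb E\,e^{S_1-z}\le e^{-z}.$$
Letting $j\to\infty$, we get $\Pr[\sup_tS_t>z]\le e^{-z}$.

Let $Z$ be the largest value of $\sup_tS_t$ over the $n(n-1)$ choices of $\{u,v\}$ and $\theta$. A union bound gives its tail. For $u\ne v$, the inequality $S_t\le Z$ is the left half of (2) when $\theta=-\lambda$, and the right half when $\theta=\lambda$. For $u=v$, (2) follows from $\eta\le\lambda\le\eta/(1-\eta)$. □

### 3.2 The Stopping Rule

We need only one deterministic property of a clustering procedure.

**DEFINITION 1.** *Let $\mu>0$ and $\rho\in(0,1]$. A procedure $\mathsf{Search}$ from weight tables to $k$-clusterings is $(\mu,\rho)$-robust for $\Phi$ if, for all weight tables $w$ and all $a,b\ge0$,*
$$w\ge aP-b\quad\Longrightarrow\quad\Phi(w,\mathsf{Search}(w))\ge a\mu-\rho b.\tag{3}$$

Here $\mu$ is the value that we aim for. It will be $\alpha\,\mathrm{OPT}_k^m$ for $k$-median and $(\mathrm{OPT}_k^c)^2$ for $k$-center. The algorithm below does not use $\mu$ or $\rho$.

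> **Algorithm 1:** Sample$(\Phi,\mathsf{Search},\epsilon,\delta)$
>
> 1. Set $r=8L/\epsilon^2$.
> 2. For $t=1,2,4,\dots$, extend the sample set to size $t$, and compute $A_t=\mathsf{Search}(N_t)$ and $s_t=\Phi(N_t,A_t)$.
> 3. At the first such $t$ with $s_t\ge r$, set $T=t$ and return $A_T$.

**THEOREM 2.** *Let $\mathsf{Search}$ be $(\mu,\rho)$-robust for $\Phi\in\{KM,KC\}$, and let $\epsilon,\delta\in(0,1)$. Then $\mathbb E\,T\le44L/(\epsilon^2\mu)$, and $\Phi(P,A_T)\ge(1-\epsilon)\mu$ with probability at least $1-\delta$.*

PROOF. Take $\eta=\epsilon/2$ in Lemma 1, so that $\eta\le\lambda\le2\eta$. Almost surely $Z$ is finite. Apply (3) to the left half of (2), and (1) to the right half. For every $t\ge1$ this gives
$$\eta t\mu-\rho Z\ \le\ \lambda s_t\ \le\ \frac{\eta t}{1-\eta}\,\Phi(P,A_t)+Z.\tag{4}$$

*Number of samples.* If $s_t<r$, the left half of (4) gives $t<(2r+Z/\eta)/\mu$. Hence the algorithm stops. Since $s_1\le1<r$, we have $T\ge2$ and $s_{T/2}<r$, so
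$$T<\frac{2(2r+Z/\eta)}{\mu}.$$
Integrating the tail bound gives $\mathbb EZ\le1+\ln(n(n-1))\le3L$. Therefore
$$\mathbb E\,T\le\frac{32L/\epsilon^2+12L/\epsilon}{\mu}\le\frac{44L}{\epsilon^2\mu}.$$

*Quality.* With probability at least $1-\delta$ we have $Z\le L$. Since $L=\eta^2r/2$, $\eta\le\lambda$ and $r\le s_T$, it follows that $Z\le(\eta/2)\lambda s_T$. The two halves of (4) at $t=T$ now give
$$\eta T\mu\le(1+\eta/2)\lambda s_T,\qquad \eta T\,\Phi(P,A_T)\ge(1-\eta)(1-\eta/2)\lambda s_T.$$
Dividing,
$$\frac{\Phi(P,A_T)}{\mu}\ge(1-\eta)\frac{1-\eta/2}{1+\eta/2}\ge(1-\eta)^2\ge1-\epsilon.\qquad\square$$

Inequality (4) also covers a prescribed sample size. The next statement is not needed for Theorem 1. We use it only to recover the fixed-sample theorems of [1].

**COROLLARY 1.** *Under the assumptions of Theorem 2, let $t$ be an integer with*
$$t\ge\frac{2(1+\rho)(2-\epsilon)L}{\epsilon^2\mu}.$$
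*Then $\Phi(P,\mathsf{Search}(N_t))\ge(1-\epsilon)\mu$ with probability at least $1-\delta$.*

PROOF. When $Z\le L$, (4) gives
$$\Phi(P,A_t)\ge(1-\eta)\mu-\frac{(1-\eta)(1+\rho)L}{\eta t}.$$
The condition on $t$ says exactly that the subtracted term is at most $\eta\mu$. □

## 4. SOLVING THE K-MEDIAN PROBLEM

### 4.1 k-Median with an Oracle

Suppose that an oracle supplies the entries of a weight table $w$. The *gain* of a node $u$ with respect to a set $C$ is
$$g_C(u)=\sum_{v\in V}\max\{w(u,v)-f_v(C),\,0\}.$$
This is the increase in $\sum_vf_v(C)$ when $u$ joins $C$.

> **Algorithm 2:** SearchKM$(w)$
>
> Start with $C=\emptyset$. Repeat $k$ times: add to $C$ a node of $V\setminus C$ with the largest gain. Return the clustering induced by $C$.

The analysis is the classical one for greedy facility location [4, 11].

**LEMMA 2.** *SearchKM is $(\alpha\,\mathrm{OPT}_k^m,\ \alpha)$-robust for $KM$.*

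PROOF. Let $A^o$ be an optimal $k$-median clustering for $P$, with center set $C^o$. Put $W=n\,KM(w,A^o)$. For any $C$,
$$W-\sum_vf_v(C)=\sum_{(c,v)\in A^o}\big(w(c,v)-f_v(C)\big)\le\sum_{c\in C^o}g_C(c).$$
Gains are nonnegative and vanish on $C$. So the gain of the selected node is at least $1/k$ times the gap on the left. The gap starts at $W$, and after $k$ steps it is at most $(1-1/k)^kW\le W/e$. If $w\ge aP-b$, the output $A$ therefore satisfies
$$KM(w,A)\ge\alpha\,KM(w,A^o)\ge\alpha\,(a\,\mathrm{OPT}_k^m-b).\qquad\square$$

Taking $w=P$, $a=1$ and $b=0$ gives the oracle guarantee [1, Theorem 4].

### 4.2 k-Median without an Oracle

PROOF OF THEOREM 1(a). Run Algorithm 1 with $KM$ and SearchKM. By Theorem 2 and Lemma 2, with probability at least $1-\delta$ the output has value at least
$$(1-\epsilon)\alpha\,\mathrm{OPT}_k^m\ge(\alpha-\epsilon)\mathrm{OPT}_k^m.$$

We show that a round with $t$ samples costs $\mathcal O(n^2t)$. As $m\le n^2$, this covers generating the samples and tabulating $N_t$. During SearchKM we store all values $f_v(C)$ and all gains, initialized in $\mathcal O(n^2)$ time. Each of the $k$ selections takes $\mathcal O(n)$ time, plus $\mathcal O(n)$ time to adjust the gains for each value $f_v(C)$ that changes. Each $f_v(C)$ is a nondecreasing integer in $[0,t]$, so there are at most $nt$ changes in all. This proves the bound for one round.

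The sample sizes double, so the total time is $\mathcal O(n^2T)$. Theorem 2 gives $\mathbb E\,T=\mathcal O(L/(\epsilon^2\mathrm{OPT}_k^m))$, and $L\le2\ln(n/\delta)$. □

### 4.3 Comparison with Existing Work

The proof needs no upper confidence bound for the optimum. It needs no second sample set either, because (1) applies even to a clustering chosen from the samples.

It also implies [1, Theorem 5], whose approximation claim is nontrivial only for $\epsilon<\alpha$. Apply Corollary 1 with $\epsilon/\alpha$ in place of $\epsilon$. Then SearchKM$(N_t)$ has ratio $\alpha-\epsilon$ with probability at least $1-\delta$, and takes $\mathcal O(n^2t)$ time, whenever
$$t\ge\frac{2(1+\alpha)(2\alpha-\epsilon)}{\epsilon^2\,\mathrm{OPT}_k^m}\,L.$$
The sample size in [1] is
$$\Big\lceil\frac{2(1+\alpha)(7\alpha-4\epsilon)}{3\epsilon^2\,\mathrm{OPT}_k^m}\ln\frac{2n^2}{\delta}\Big\rceil.$$
It meets our condition because $3(2\alpha-\epsilon)\le7\alpha-4\epsilon$ for $\epsilon\le\alpha$.

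## 5. SOLVING THE K-CENTER PROBLEM

Throughout this section $\mathrm{OPT}_k^c>0$.

### 5.1 k-Center with an Oracle

We use the multiplicative triangle inequality of Ceccarello et al. [3]. It is a case of Harris's inequality [7], whose usual proof we recall.

**LEMMA 3.** *For all nodes $u,o,v$, we have $P(u,v)\ge P(u,o)P(o,v)$.*

PROOF. We show by induction on $m$ that $\mathbb E[XY]\ge\mathbb EX\,\mathbb EY$ for nondecreasing functions $X,Y$ of $m$ independent bits. The case $m=0$ is trivial. Let the last bit be $1$ with probability $q$, and let $x_i,y_i$ be the means of $X,Y$ with that bit fixed to $i$. Then $x_1\ge x_0$ and $y_1\ge y_0$. By the induction hypothesis,
$$\begin{aligned}\mathbb E[XY]&\ge qx_1y_1+(1-q)x_0y_0\\&=\mathbb EX\,\mathbb EY+q(1-q)(x_1-x_0)(y_1-y_0)\ \ge\ \mathbb EX\,\mathbb EY.\end{aligned}$$
Now let $X$ indicate that $u$ is connected to $o$, and let $Y$ indicate that $o$ is connected to $v$. If $XY=1$, then $u$ is connected to $v$. □

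The procedure and its pigeonhole analysis are due to Gonzalez [6].

> **Algorithm 3:** SearchKC$(w)$
>
> Choose any node $c_1$, and write $C_j=\{c_1,\dots,c_j\}$. For $j=2,\dots,k$, let $c_j$ minimize $f_v(C_{j-1})$ over $v\in V\setminus C_{j-1}$. Return the clustering induced by $C_k$.

**LEMMA 4.** *SearchKC is $((\mathrm{OPT}_k^c)^2,\ 1)$-robust for $KC$.*

PROOF. Let $B$ be the output, and let $c_{k+1}$ be the node that one more step would choose. Each center has a link of the maximum weight $h$, so $KC(w,B)=f_{c_{k+1}}(C_k)$. For $i<j\le k+1$, the selection rule gives
$$w(c_i,c_j)\le f_{c_j}(C_{j-1})\le f_{c_{k+1}}(C_{j-1})\le f_{c_{k+1}}(C_k)=KC(w,B).$$
Two of these $k+1$ nodes, say $c_i$ and $c_j$, share a cluster in an optimal $k$-center clustering for $P$. Lemma 3, with $o$ the center of that cluster, gives $P(c_i,c_j)\ge(\mathrm{OPT}_k^c)^2$. If $w\ge aP-b$, then
$$KC(w,B)\ge w(c_i,c_j)\ge a(\mathrm{OPT}_k^c)^2-b.\qquad\square$$

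Taking $w=P$, $a=1$ and $b=0$ gives the oracle ratio $\mathrm{OPT}_k^c$ of [1, Section 4.1].

### 5.2 k-Center without an Oracle

PROOF OF THEOREM 1(b). Run Algorithm 1 with $KC$ and SearchKC. Theorem 2 and Lemma 4 give the approximation guarantee, together with
$$\mathbb E\,T\le\frac{44L}{\epsilon^2(\mathrm{OPT}_k^c)^2}.$$
If we maintain the values $f_v(C_j)$, SearchKC reads only the $k$ rows of $N_t$ that belong to its centers. A round therefore costs $\mathcal O((kn+m)t)$, including sampling. The total time is $\mathcal O((kn+m)T)$, and taking expectations completes the proof. □

### 5.3 Comparison with Existing Work

Han et al. observe that empirical probabilities can violate Lemma 3. Their $k$-median stopping test needs a guarantee relative to the empirical optimum, so they design a different scheme for $k$-center. Condition (3) avoids this obstacle by comparing the empirical value directly with the *true* optimum. Lemma 3 is then applied only to $P$.

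Since Lemma 1 covers all sample sizes together, no failure budget is divided among rounds. This is why the term $\ln\ln(1/\mathrm{OPT}_k^c)$ of [1, Theorems 12 and 13] disappears. Their conditions $\epsilon\le1/2$ and $\delta\le1/3$ are not needed either.

Finally, by Corollary 1, SearchKC$(N_t)$ attains the value $(1-\epsilon)(\mathrm{OPT}_k^c)^2$ with probability at least $1-\delta$ whenever
$$t\ge\frac{4(2-\epsilon)}{\epsilon^2(\mathrm{OPT}_k^c)^2}\,L.$$
This implies [1, Theorem 10], which has the larger factor $4(6+\epsilon)/3$ in place of $4(2-\epsilon)$.

## 6. RELATED WORK

The closest work is [1], together with Han's earlier preprint [2], which also uses a separate validation scheme for each problem. The approximation ratios, and the use of the two greedy procedures on sampled probabilities, come from those papers. Ceccarello et al. [3] had earlier combined progressive sampling with decreasing guesses of the optimum.

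Sampling until an accumulated count reaches a threshold is the stopping rule of Dagum et al. [5] for estimating a single mean. In influence maximization, Nguyen et al. [12] enlarge the sample until the coverage of the greedy solution passes a threshold, and Algorithm 1 has the same form. Zhang [16] uses a threshold rule to choose the sample count in that setting, and Tang et al. [13] use martingales to analyze reused samples.

Howard et al. [8] give a general theory of line-crossing bounds such as the one in Lemma 1. Jali et al. [9] apply time-uniform confidence intervals to farthest-first traversal with noisy distances. They aim to reproduce the exact greedy choices, so their sample bounds depend on gaps between distances. The gain updates in Section 4.2 adapt the standard linear-time implementation of greedy set cover (see, e.g., [10]).

Our contribution is the combination in Section 3: a common offset for all pairwise counts, which passes through both objectives and both procedures to give (4).

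## 7. CONCLUSION

For undirected graphs with independent edges, both main guarantees of [1] follow from inequality (4) and the classical analyses of two greedy procedures. That inequality yields the correctness of the stopping rule, its expected cost and the fixed-sample bounds. We have not revisited the hardness results or the practical accelerations in [1], and we make no claim about experimental performance.
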